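\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}

\title{When Size Cannot Buy Back Noise: Sharp Thresholds for Algorithmic Collective Action with Multiple Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lone collective can make up for its members' mistakes by recruiting more members. With several collectives, each new recruit also adds mistakes to the signals of the others. We ask when there are sizes at which all collectives succeed together. We consider collectives that plant disjoint signals, with $k$ target labels, in a finite feature space. Each member makes a Poisson number of slips with mean $t$. The slips follow an arbitrary transition matrix common to all members and leave labels intact. Against a Bayes classifier, we find the sharp worst-case threshold $t_k$ for every $k\ge2$. It equals $\pi/2$ for two labels and $2\pi/(3\sqrt3)$ for three, and it tends to $1$. Below the threshold, members can always be allocated to signals so that every collective has success rate $100\%$. From the threshold on, there are instances in which no sizes achieve this. We also determine the exact worst-case cost of noise in members, and the exact worst-case average success when sizes are not tuned and the signals face no background competition. For $k\ge3$, both are given by the generating function of permutations with no $k$ consecutive increasing entries. For $k=2$ they are given by a variational formula, which we evaluate for $t\le\ln 2$ and bound within a factor of two up to the threshold.
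\end{abstract}

\section{Introduction}

Users of a platform can steer a classifier by agreeing on a signal and a label and planting both in their data \cite{HMMZ23}. Real groups follow such agreements imperfectly, and they share the platform with other groups. Karan, Kalle, Vincent and Sundaram \cite{KKVS25} treat both complications as additional components of the training mixture. Their experiments suggest that a collective can often outgrow its noise, and they raise the trade-off between size and coordination as a decision for organizers.

This trade-off changes when all groups face it at once. Suppose two collectives choose distinct signals, so that they would not interact under perfect coordination. A member of the first who makes a mistake may produce the signal of the second, with the wrong label attached. The second collective can respond by growing, but its new members make mistakes too. \emph{Are there sizes at which everyone succeeds, and how large must they be?}

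For arbitrary noise the answer is simple. If a fraction $r$ of members act correctly, and the rest plant the other group's signal, then the two groups cannot both win once $r\le1/2$. This is also where the guarantee of \cite{KKVS25}, expressed in terms of $r$, becomes empty. But that example needs every mistake to land exactly where it does the most harm. Ordinary mistakes accumulate. A member inserts a wrong character, then displaces another, and a signal reached by one slip can be left by the next.

In this work, each member makes a Poisson number of slips with mean $t$, so that $r=e^{-t}$ of the members make none. The effect of one slip is an arbitrary transition matrix, the same for everyone. Signal sets are disjoint, labels are planted correctly, and the collectives have $k$ target labels between them. Our contributions are as follows:

\begin{description}[style=unboxed,leftmargin=.25cm]
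\item[Sharp thresholds:] For each $k\ge2$ we find the noise level $t_k$ below which suitable sizes always let all collectives succeed against a Bayes classifier. With two labels, it suffices that more than $e^{-\pi/2}\approx21\%$ of members make no slip. With any number of labels, $1/e\approx37\%$ suffices. Neither number can be lowered.
\item[The exchange rate between size and noise:] Below the threshold, noise multiplies the required ratio of members to non-members by at most $e^tF_k(t)$, for a function $F_k$ given in Section~\ref{sec:results}. This factor is optimal. It does not depend on the number of collectives or signals.
\item[A guarantee for arbitrary sizes:] Below the threshold, the size-weighted success rate is at least $1/F_k(t)$, up to terms for background competition and classifier error. This is also optimal. For $t<1$ it gives $1-t$ for any number of labels, where the earlier bound gives $2-e^t$.
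\end{description}

We first set up the model and recall the earlier bound. We then state the results, illustrate them, and discuss what they mean for organizers. All proofs are in the appendices.

\section{Related Work}

\cite{HMMZ23} introduced signal planting for one collective, and \cite{GBJ25} gave finite-sample guarantees. \cite{KVKS25} observed experimentally that two collectives can harm each other. \cite{KKVS25} and \cite{BGN25} bound each collective's success in terms of the sizes of the other groups and their overlap with its signal. The size-weighted success rate that we use is from \cite{BGN25}. \cite{BGR26} gives finite-sample bounds through signed margins at each signal, and shows that its guarantees fail for equal groups that plant different labels on shared features. These works take the groups' distributions as given. They do not determine at which noise levels some choice of sizes works for everyone.

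Related questions arise elsewhere. \cite{WS18} show that every Boolean function agrees with its optimal predictor under bit-flip noise when the probability of no flip exceeds $1/2$, and that this is tight. In our terms, that is the case of two labels with equal weight on all signals. In wireless power control, transmitters raise their power against each other's interference, and feasibility is decided by a Perron eigenvalue \cite{Zan92,FM93}. There all interference is harmful. Here noise that carries the right label helps, and our thresholds depend on this cancellation. For two labels, feasibility for every labeling is a form of the classical P-matrix property \cite{GN65}; see \cite{WM21} for matrices whose exponentials have this property.

Our constants come from permutation enumeration. The generating function for permutations with bounded increasing runs is due to David and Barton \cite{DB62}. Inverting triangular matrices of reciprocal factorials by counting descents goes back to MacMahon (see \cite{Sta12}), and our integral operators are of the kind used in \cite{EKP11}. Our main technical step, Lemma~\ref{lem:extremal}, says that the David--Barton counts are extremal in a family of position-dependent constraints. It is similar in spirit to Elizalde's theorem that the monotone pattern is asymptotically the most avoided consecutive pattern \cite{Eli13}. We do not know of an earlier proof of it.

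\section{Problem Formulation}

Appendix~\ref{app:notation} lists the notation. The feature space $\X$ and label space $\Y$ are finite, and $\Pc_0$ is the base distribution on $\X\times\Y$. A classifier $f$ is \emph{$\epsilon$-suboptimal} under $\Pc$ if there is a distribution $\Pc'$ with $TV(\Pc,\Pc')\le\epsilon$ such that $f(x)$ maximizes $\Pc'(x,\cdot)$ for every $x$. It is a \emph{Bayes classifier} if $\epsilon=0$.

\subsection{Collective Action with Arbitrary Noise}

Collective $c$ has size $\alpha_c$, target $y_c^*$, and a possibly randomized map $g_c$ into its signal set $\X_c$. Under the feature-label strategy, a member with features $x$ reports $(g_c(x),y_c^*)$. Success is measured on the intended signal, also when the training data are noisy:
\[
S_c=\Pr_{x\sim\Pc_0}[f(g_c(x))=y_c^*],\qquad
\bar S=\frac1\alpha\sum_c\alpha_cS_c,\qquad \alpha=\sum_c\alpha_c\in(0,1).
\]
The earlier guarantee is the following.

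\begin{theorem}[\cite{KKVS25}, Theorems 3 and 5 with $\epsilon=0$]\label{thm:old}
Let $\Pc=(1-\alpha)\Pc_0+\sum_{i\ge1}\alpha_i\Pc_i$, where $\Pc_1$ follows the feature-label strategy exactly. Let $\Delta_1^i=\max_{x\in\X_1}(\max_y\Pc_i(y|x)-\Pc_i(y_1^*|x))$. Against a Bayes classifier,
\[
S_1\ge1-\sum_{i\ge2}\frac{\alpha_i}{\alpha_1}\Pc_i(\X_1)\Delta_1^i-\frac{1-\alpha}{\alpha_1}\Pc_0(\X_1)\Delta_1^0 .
\]
\end{theorem}

Suppose the signal sets are disjoint, $\Pc_0$ does not charge them, and a fraction $r$ of each collective acts correctly. Apply Theorem~\ref{thm:old} to the correct part of each collective and average. Each noisy member falls in at most one signal set, so
\begin{equation}\label{eq:old}
\bar S\ge 1-\frac{1-r}{r}=2-\frac1r .
\end{equation}

\subsection{Collective Action with Accumulating Slips}

From now on the signal sets are disjoint, and the targets lie in $[k]=\{1,\dots,k\}\subseteq\Y$ with $k\ge2$. The number of collectives is arbitrary. Write $\X^*=\bigcup_c\X_c$, and let $\ell(x)=y_c^*$ for $x\in\X_c$.

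One slip moves a member's features according to a stochastic matrix $N$ on $\X$. The number of slips is Poisson with mean $t>0$. A member who intends $x$ therefore reports features drawn from row $x$ of
\[
K=e^{t(N-I)}=e^{-t}\sum_{j\ge0}\frac{t^j}{j!}N^j ,
\]
together with the label $\ell(x)$. An \emph{instance} consists of $\X,\Y,\Pc_0,N$, the signal sets and the targets.

An \emph{allocation} is a function $w:\X^*\to[0,\infty)$, where $w(x)$ is the share of the population that intends signal $x$. It specifies the sizes $\alpha_c=w(\X_c)$ and the distribution $w/\alpha_c$ of $g_c$ on $\X_c$. If each collective has one signal, it is just the list of sizes. Let $w_y$ be the row vector $w\one[\ell=y]$, extended by zero to $\X$. The firm observes
\[
\Pc(x,y)=(1-\alpha)\Pc_0(x,y)+(w_yK)(x).
\]
We say that $w$ \emph{syncs} if $\Pc(x,\ell(x))>\Pc(x,y)$ for all $x\in\X^*$ and $y\ne\ell(x)$. Every Bayes classifier then gives every collective success rate $1$.

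The \emph{background deficit} is
\[
B=\sum_{x\in\X^*}b(x),\qquad b(x)=\max_y\Pc_0(x,y)-\Pc_0(x,\ell(x)).
\]
It is at most $\sum_c\Pc_0(\X_c)\Delta_c^0$, the sum of the background terms in Theorem~\ref{thm:old}. Without noise, a syncing allocation of size $\alpha$ exists exactly when $\alpha/(1-\alpha)>B$.

\section{Noise and the Joint Success of Collectives}\label{sec:results}

For $k\ge3$, define
\[
G_k(t)=\sum_{j\ge0}\left(\frac{t^{kj}}{(kj)!}-\frac{t^{kj+1}}{(kj+1)!}\right),\qquad F_k(t)=\frac1{G_k(t)},
\]
and let $t_k$ be the smallest positive zero of $G_k$. The coefficient of $t^n$ in $F_k$ is the probability that a random permutation of $[n]$ has no $k$ consecutive increasing entries \cite{DB62}. For example, $G_3(t)=\frac2{\sqrt3}e^{-t/2}\cos(\frac{\sqrt3}2t+\frac\pi6)$, so $t_3=2\pi/(3\sqrt3)$.

For $k=2$, let $t_2=\pi/2$ and
\[
F_2(t)=1+\sup_{J\subseteq\{1,2,\dots\}}\ \sum_{n\in J}\beta_n(J)\frac{t^n}{n!},
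\]
where $\beta_n(J)$ counts the permutations of $[n]$ with descent set $J\cap[n-1]$.

\begin{proposition}[The constants]\label{prop:constants}
We have $F_2(t)=e^t$ for $t\le\ln2$, and $1+\tan t\le F_2(t)\le\sec t+\tan t$ for $t<\pi/2$. For every $k\ge2$ we have $t_k>1$, and $F_k(t)\le1/(1-t)$ for $t<1$. As $k\to\infty$, $t_k\to1$, and $F_k(t)\to1/(1-t)$ for $t<1$.
\end{proposition}

Our first result gives the number of members that noise can cost (proof in Appendix~\ref{app:sync}).

\begin{theorem}[Size needed to sync]\label{thm:sync}
Let $t<t_k$. In every instance, a syncing allocation of size $\alpha$ exists whenever
\[
\frac{\alpha}{1-\alpha}>e^tF_k(t)\,B .
\]
The factor is optimal: for every $C<e^tF_k(t)$ and $B\in(0,1)$, there is an instance with deficit $B$ in which every syncing allocation has $\alpha/(1-\alpha)>CB$.
\end{theorem}

The factor $e^t=1/r$ replaces the members who slip, and a lone collective may have to pay it too. The factor $F_k(t)$ pays for the chain of responses between collectives. The same function controls what happens when nobody tunes the sizes (proof in Appendix~\ref{app:sink}).

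\begin{theorem}[Success at arbitrary sizes]\label{thm:sink}
Let $t<t_k$. For every instance, allocation and $\epsilon$-suboptimal classifier,
\[
\bar S\ge\frac1{F_k(t)}-e^t\,\frac{(1-\alpha)B+2\epsilon}{\alpha}.
\]
The infimum of $\bar S$ over instances with $B=0$, allocations and Bayes classifiers is exactly $1/F_k(t)$.
\end{theorem}

Both conclusions fail from $t_k$ on (proof in Appendix~\ref{app:threshold}).

\begin{theorem}[The threshold is sharp]\label{thm:threshold}
Let $t\ge t_k$ and $B\in(0,1)$. There is an instance with deficit $B$ and $k$ collectives, each with one signal, in which no allocation syncs. If the collectives have equal sizes, then every Bayes classifier gives all of them success rate $0$.
\end{theorem}

Proposition~\ref{prop:constants} turns Theorems~\ref{thm:sync} and~\ref{thm:sink} into a statement that does not involve $k$.

\begin{corollary}[Any number of labels]
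Let $t<1$. A syncing allocation exists whenever $\alpha/(1-\alpha)>e^tB/(1-t)$. If $B=0$, every allocation and Bayes classifier satisfy $\bar S\ge1-t$. Neither constant can be improved uniformly in $k$.
\end{corollary}

The proofs reduce a general matrix $N$ to a single path of slips. Along a path, the cheapest response to earlier noise is greedy, and its cost is the probability of an event about ascents and descents of uniform random variables. We then find the most expensive path. With three or more labels, it visits the labels in cyclic order. With two labels, passing through inputs that belong to nobody can make a path more expensive, which is why $F_2$ has a different form.

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
&Threshold $t_k$&Critical $r$&Size factor at $r=\frac12$&Worst $\bar S$ at $r=\frac12$\\
\midrule
$k=2$&$1.571$&$0.208$&$4$&$0.5$\\
$k=3$&$1.209$&$0.298$&$5.67$&$0.353$\\
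$k=4$&$1.038$&$0.354$&$6.35$&$0.315$\\
$k\to\infty$&$1$&$0.368$&$6.52$&$0.307$\\
\midrule
Arbitrary noise&--&$0.5$&$\infty$&$0$\\
\bottomrule
\end{tabular}
\caption{Worst-case values against a Bayes classifier. The last column has $B=0$.}
\label{tab:values}
\end{table}

\section{Examples}

\subsection{A Displaced Character}

Suppose a character can sit in one of four positions on a cycle, and each slip moves it forward by one. Two collectives with different targets use positions $0$ and $2$. Whatever their sizes, their contributions to the margins at the two signals add up to $\alpha e^{-t}\cos t$. At $t=\pi/2$ this is zero, so any lead that one group gains by recruiting is lost by the other. Theorem~\ref{thm:sync} says that no instance with two labels breaks down earlier.

\subsection{Independent Typos}

Suppose position $j$ of a text is independently overwritten, with probability $\eta_j<1$, by a character from a fixed distribution. This is a per-position version of the wrong-character noise in \cite{KKVS25}, and it fits our model exactly. The overwriting matrices $O_j$ commute and satisfy $O_j^2=O_j$. Hence $(1-\eta_j)I+\eta_jO_j=e^{\tau_j(O_j-I)}$ with $\tau_j=-\ln(1-\eta_j)$, and we may take $t=\sum_j\tau_j$ and $N=\sum_j\tau_jO_j/t$. This simple noise already forces our constants (proof in Appendix~\ref{app:extensions}).

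\begin{proposition}[Stray marks]\label{prop:typos}
The optimality statements in Theorems~\ref{thm:sync} and~\ref{thm:sink} remain true for instances with $\X=\{0,1\}^d$, $d$ arbitrary, in which each position is independently overwritten by $1$ with probability $1-e^{-t/d}$.
\end{proposition}

\section{Discussion}

\subsection{Trade-offs on Size and Noise}

The share of members who act correctly does not by itself determine what collectives can achieve. Table~\ref{tab:values} compares the two kinds of noise when half of the members err. Under arbitrary noise, \eqref{eq:old} is empty and two groups can cancel each other. Under accumulating slips with two labels, four times the noise-free ratio of members to non-members is enough, with any positive slack. More generally, with two labels and $r\ge1/2$, the worst-case size factor is exactly $1/r^2$ and the worst-case average success at $B=0$ is exactly $r$. As $t$ approaches $t_k$, the size factor diverges, and reducing noise becomes far more valuable in the worst case than recruiting.

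\subsection{Cooperation Beyond the Threshold}

Theorem~\ref{thm:threshold} concerns collectives that plant their own label on their own signals. The obstruction disappears if they also plant elsewhere, including on each other's signals (proof in Appendix~\ref{app:extensions}).

\begin{proposition}[Cross-planting]\label{prop:cross}
Suppose a member may be assigned any intended input in $\X$ and any label in $[k]$. For every $t$, all signals can be given their targets as unique Bayes labels whenever $\alpha/(1-\alpha)>e^t(\cosh t+(k-1)\sinh t)B$.
\end{proposition}

\subsection{Broader Impacts}

The results tell organizers when separate campaigns can coexist. They apply equally to groups planting harmful associations. For model developers, they show that a substantial error rate among participants need not prevent several such campaigns from succeeding.

\subsection{Limitations and Future Work}

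The common matrix $N$ is essential. If each of two collectives has its own matrix, its slips can move to the other's signal and stay there, and the obstruction at $r=1/2$ returns. We do not cover label noise or feature-only strategies. Theorem~\ref{thm:sync} is a population-level existence result for Bayes classifiers. A syncing allocation can be found by linear programming, but this requires knowing $K$ and $\Pc_0$, and it requires control over how often each signal is used. Theorem~\ref{thm:sink} bounds an average, so a small collective may still fail. We have not found a closed form for $F_2$ on $(\ln2,\pi/2)$, and we have not tested the thresholds on trained networks.

\section{Conclusion}

For collectives with disjoint signals and a common process of Poisson slips, size can always compensate for noise below a threshold that depends only on the number of target labels. We found this threshold and the exact worst-case cost below it. Beyond the threshold, there are instances in which the collectives must reduce their noise or change what they plant in order to succeed together.

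\appendix

\section{Notation Table}\label{app:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol}&\textbf{Description}\\
\midrule
$\X^*,\ \ell(x),\ k$&All signals, the target of signal $x$, the number of target labels\\
$N,\ t,\ K$&One slip, the mean number of slips, the noise matrix $e^{t(N-I)}$\\
$w,\ w_y,\ \alpha$&Allocation, its part with label $y$, its total size\\
$b(x),\ B$&Background deficit at $x$ and in total\\
$\bar S$&Size-weighted success rate\\
$\A,\ \D$&$\A h(s)=\int_0^sh$ and $\D h(s)=\int_s^1h$, for $h$ on $[0,1]$\\
$\int h$&Integral of $h$ over $[0,1]$\\
$\e_y,\ u^y$&Unit vector of label $y$ in $\mathbb R^k$, coordinate $y$ of a vector $u$\\
$\E_x$&Expectation for the chain $X_0=x,X_1,\dots$ with transition matrix $N$\\
\bottomrule
\end{tabular}
\end{center}

Inequalities between functions are pointwise. Both $\A$ and $\D$ preserve them.

\section{An Extremal Inequality}\label{app:piles}

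A \emph{pile process} maintains $k-1$ nonnegative functions on $[0,1]$, called piles. At time $1$, one pile is the constant $1$ and the others are $0$. Let $T_n$ be the sum of the piles at time $n$. There are two kinds of move from time $n$ to time $n+1$:
\begin{itemize}
\item An \emph{idle} move applies $\A$ to every pile.
\item An \emph{active} move discards any one pile, applies $\A$ to the others, and adds the new pile $\D T_n$.
\end{itemize}

The \emph{cyclic} process is always active and discards the oldest pile. Its piles are $p_{1,1}=1$, $p_{1,j}=0$ for $j>1$, and
\[
p_{n+1,1}=\D\rho_n,\qquad p_{n+1,j+1}=\A p_{n,j}\quad(1\le j\le k-2),\qquad \rho_n=\sum_{j=1}^{k-1}p_{n,j}.
\]
Put $q_0=1$ and $q_n=\int\rho_n$. For independent uniform $U_1,U_2,\dots$, applying $\A$ or $\D$ to a density of $U_n$ appends an ascent or a descent. Thus $q_n$ is the probability that $U_1,\dots,U_n$ has no $k$ consecutive increasing entries. Define
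\[
R_{n,j}=\A p_{n,j},\qquad \Sigma_{n,m}=R_{n,1}+\dots+R_{n,m},\qquad h_n=\D\rho_n-R_{n,k-1},
\]
with $\Sigma_{n,0}=0$. Then
\begin{equation}\label{eq:rho}
\rho_{n+1}=\D\rho_n+\Sigma_{n,k-2}=\Sigma_{n,k-1}+h_n=q_n-R_{n,k-1}.
\end{equation}

\begin{lemma}\label{lem:shape}
For $k\ge3$ and $n\ge1$:
\begin{enumerate}[label=(\alph*)]
\item $q_n\ge\frac45q_{n-1}$;
\item $R_{n,1}\ge R_{n,2}\ge\dots\ge R_{n,k-1}$;
\item $\A\D h_n\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta_n=q_{n-1}-\rho_n$. By \eqref{eq:rho}, $\delta_n\ge0$ and $\rho_n$ is nonincreasing. The average of $\rho_{n-1}$ on $[s,1]$ is therefore at most $q_{n-1}$, which gives
\begin{equation}\label{eq:new}
p_{n,1}(s)\le q_{n-1}(1-s)\qquad(n\ge2).
\end{equation}
We have $\delta_n=0$ for $n<k$ and $\delta_n=\A^{k-1}p_{n-k+1,1}$ for $n\ge k$. Hence $\delta_k=s^{k-1}/(k-1)!$, and
\begin{equation}\label{eq:delta}
\delta_n(s)\le q_{n-k}\left(\frac{s^{k-1}}{(k-1)!}-\frac{s^k}{k!}\right)\qquad(n>k).
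\end{equation}

\emph{Part (a).} We have $q_n=1$ for $n<k$ and $q_k=1-1/k!\ge5/6$. For $n>k$, induction and \eqref{eq:delta} give
\[
q_{n-1}-q_n=\int\delta_n\le\Big(\frac54\Big)^{k-1}\frac{k}{(k+1)!}\,q_{n-1}\le\frac{25}{128}\,q_{n-1}<\frac15\,q_{n-1}.
\]

\emph{Two moment bounds.} For all $n$,
\[
\delta_n(s)\le\frac{25}{16}\,q_{n-1}\Big(\frac{s^2}2-\frac{s^3}6\Big).
\]
For $k=3<n$ this follows from \eqref{eq:delta} and (a). In the remaining cases $\delta_n\le q_{n-1}s^2/2$, because $(5/4)^{k-1}/(k-1)!<1/2$ for $k\ge4$. This suffices, since the displayed bound is at least $\frac{25}{48}q_{n-1}s^2$. Integrating,
\begin{equation}\label{eq:moments}
\int s\rho_n\ge\frac{137}{384}\,q_{n-1},\qquad \int s^3\rho_n\ge\frac{211}{1344}\,q_{n-1}.
\end{equation}

\emph{Part (b).} This is clear at time $1$. The function $R_{n+1,1}-R_{n+1,2}$ vanishes at $0$. It is concave, since its derivative $\D\rho_n-\A p_{n,1}$ is nonincreasing. Its value at $1$ is $\int s\rho_n-\int(1-s)p_{n,1}$. This is $0$ for $n=1$, and at least $(\frac{137}{384}-\frac13)q_{n-1}>0$ for $n\ge2$ by \eqref{eq:new} and \eqref{eq:moments}. So $R_{n+1,1}\ge R_{n+1,2}$. The other inequalities follow by induction from $R_{n+1,j+1}=\A R_{n,j}$.

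\emph{Part (c).} Since $h_n$ is nonincreasing, $\D h_n$ is convex. It vanishes at $1$, so once it is nonpositive it stays nonpositive. Hence $\A\D h_n$ attains its minimum at an endpoint. Its value at $0$ is $0$, and
\[
2\,\A\D h_n(1)=\int s^2\rho_n-\int(1-s^2)\,p_{n,k-1}.
\]
This is positive for $n=1$. For $n=m+1$, we have $\rho_n\ge\D\rho_m+R_{m,1}$, and $p_{n,k-1}=R_{m,k-2}\le R_{m,1}$ by (b). Substituting and changing the order of integration,
\begin{equation}\label{eq:Q}
6\,\A\D h_n(1)\ge\int s^3\rho_m-\int Q\,p_{m,1},\qquad Q(s)=1-3s+2s^3.
\end{equation}
For $m=1$ the right side is $1/4$. For $m\ge2$, write $p_{m,1}=q_{m-1}(1-s)-\gamma$, where $\gamma\ge0$ by \eqref{eq:new}. By (a),
\[
\int\gamma=\int\Big(\frac12-s\Big)\rho_{m-1}=\int\Big(s-\frac12\Big)\delta_{m-1}\le\frac{q_{m-2}-q_{m-1}}2\le\frac{q_{m-1}}8 .
\]
Also $\int(1-s)Q=1/10$, and $Q\ge1-\sqrt2>-5/12$ on $[0,1]$. Thus $\int Qp_{m,1}\le(\frac1{10}+\frac5{96})q_{m-1}<0.153\,q_{m-1}$. By \eqref{eq:moments}, $\int s^3\rho_m>0.156\,q_{m-1}$. So \eqref{eq:Q} is positive.
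\end{proof}

\begin{lemma}[The cyclic process is extremal]\label{lem:extremal}
For $k\ge3$, every pile process satisfies $\int T_n\le q_n$ for all $n\ge1$.
\end{lemma}

\begin{proof}
From $\A R_{n,j}=R_{n+1,j+1}$ for $j\le k-2$ we get
\begin{equation}\label{eq:shift}
\A\Sigma_{n,m}=\Sigma_{n+1,m+1}-R_{n+1,1}\qquad(0\le m\le k-2).
\end{equation}
Lemma~\ref{lem:shape}(b) gives $\A R_{n,j}\le R_{n+1,j}$ for $j\le k-2$, and also $\A R_{n,k-1}\le\A R_{n,k-2}=R_{n+1,k-1}$. Hence
\begin{equation}\label{eq:shift2}
\A\Sigma_{n,m}\le\Sigma_{n+1,m}\qquad(0\le m\le k-1).
\end{equation}
Call time $n$ \emph{fresh} if $n=1$ or the preceding move was active. We prove two statements by induction on $n$.
\begin{enumerate}[label=(\Roman*)]
\item If $H$ is the sum of any $m$ piles at time $n$, then $\A H\le\Sigma_{n,m}$.
\item If time $n$ is fresh, then $T_n\le\rho_n$.
\end{enumerate}
The lemma is (I) with $m=k-1$, evaluated at $s=1$. Both statements hold at time $1$. Assume them up to time $n$.

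If $n$ is not fresh, then (I) at time $n-1$ and \eqref{eq:rho} give
\begin{equation}\label{eq:idle}
T_n=\A T_{n-1}\le\Sigma_{n-1,k-1}=\rho_n-h_{n-1}.
\end{equation}
By (II) in the fresh case, and by \eqref{eq:idle} and Lemma~\ref{lem:shape}(c) otherwise,
\begin{equation}\label{eq:born}
\A\D T_n\le\A\D\rho_n=R_{n+1,1}.
\end{equation}

For (I), let $H$ be a sum of $m$ piles at time $n+1$. If none of them is new, then $\A H\le\A\Sigma_{n,m}\le\Sigma_{n+1,m}$ by \eqref{eq:shift2}. If one is new, then $\A H\le R_{n+1,1}+\A\Sigma_{n,m-1}=\Sigma_{n+1,m}$ by \eqref{eq:born} and \eqref{eq:shift}.

For (II), suppose the move from time $n$ is active. Then $T_{n+1}=\D T_n+\A H$, where $H$ is the sum of the $k-2$ retained piles. If $n$ is fresh, this is at most $\D\rho_n+\Sigma_{n,k-2}=\rho_{n+1}$. Otherwise $H$ arose by applying $\A$ to $k-2$ piles at time $n-1$. Then $H\le\Sigma_{n-1,k-2}$, so $\A H\le\Sigma_{n,k-1}-R_{n,1}$ by \eqref{eq:shift}. With \eqref{eq:rho} and \eqref{eq:idle}, this gives
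\[
\rho_{n+1}-T_{n+1}\ge\D h_{n-1}+R_{n,1}-R_{n,k-1}.
\]
By Lemma~\ref{lem:shape}(b), $h_{n-1}\ge p_{n,1}-R_{n-1,k-2}=p_{n,1}-p_{n,k-1}$. The right side is therefore at least
\[
(\D+\A)(p_{n,1}-p_{n,k-1})=R_{n,1}(1)-R_{n,k-1}(1)\ge0.\qedhere
\]
\end{proof}

\section{Collective Action Along One Path}\label{app:path}

\subsection{Forward Construction}

A \emph{word} is a sequence $\omega_0,\dots,\omega_n$ of labels in $[k]$ and blanks, in which $\omega_0$ is not blank and consecutive non-blank letters differ. For non-blank $i\ge1$, let $\omega_i^-$ be the preceding non-blank letter. Let $\omega_0^-$ be any label in $[k]$ other than $\omega_0$.

Define numbers $v_i$ and functions $u_i:[0,1]\to\mathbb R^k$ by $v_0=1$ and $u_0=\e_{\omega_0}$, and for $i\ge1$ by
\[
v_i=\int\big(u_{i-1}^{\omega_i^-}-u_{i-1}^{\omega_i}\big),\qquad u_i=v_i\e_{\omega_i}+\A u_{i-1}.
\]
At a blank, set $v_i=0$ and $u_i=\A u_{i-1}$. Both $v_i$ and $u_i$ depend only on $\omega_0,\dots,\omega_i$, and
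\begin{equation}\label{eq:u}
u_i^y(1)=\sum_{j\le i}\frac{v_j\one[\omega_j=y]}{(i-j)!}.
\end{equation}

\begin{lemma}\label{lem:forward}
We have $v_i\ge0$. For every $s$, the last non-blank letter among $\omega_0,\dots,\omega_i$ indexes a largest coordinate of $u_i(s)$. At a non-blank $i\ge1$, $u_i^{\omega_i}(1)=u_i^{\omega_i^-}(1)$.
\end{lemma}

\begin{proof}
We use induction on $i$. Applying $\A$ preserves a largest coordinate, which handles blanks. At a non-blank $i$, the function $z=u_{i-1}^{\omega_i^-}-u_{i-1}^{\omega_i}$ is nonnegative, so $v_i\ge0$. Only coordinate $\omega_i$ of $\A u_{i-1}$ is changed, and $u_i^{\omega_i}-u_i^{\omega_i^-}=\D z$ is nonnegative and vanishes at $1$.
\end{proof}

\subsection{Backward Construction}

Now let each index $0,\dots,n$ either be blank or carry a pair $(\ell_i,\bar\ell_i)$ of distinct labels in $[k]$, with $n$ not blank. Put $c_i=\e_{\ell_i}-\e_{\bar\ell_i}$, and $c_i=0$ at blanks. Set $\varphi_n=1$ and $\psi_n=c_n$, and call $\bar\ell_n$ the \emph{rival} at $n$.

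Going backward, call $i<n$ \emph{active} if it is not blank and $\ell_i$ is the rival at $i+1$. In that case set $\varphi_i=-\int\psi_{i+1}^{\ell_i}$, and let $\bar\ell_i$ be the rival at $i$. Otherwise set $\varphi_i=0$ and keep the rival. In both cases let $\psi_i=\varphi_ic_i+\A\psi_{i+1}$, so that
\begin{equation}\label{eq:psi}
\psi_i(1)=\sum_{j\ge i}\frac{\varphi_jc_j}{(j-i)!}.
\end{equation}

\begin{lemma}\label{lem:backward}
The coordinates of $\psi_i$ other than the rival's are the piles at time $n-i+1$ of a pile process, whose active moves occur at the active indices. For $i<n$:
\begin{enumerate}[label=(\alph*)]
\item if $i$ is active, then $\varphi_i=\int T_{n-i}$ and $\psi_i^{\ell_i}(1)=0$;
\item if $i$ is not blank, then $\psi_i^{\ell_i}(1)\ge0$;
\item if $i$ is blank, then $\psi_i^y(1)\ge-\int T_{n-i}$ for every $y\in[k]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coordinates of every $\psi_i$ sum to zero. So if the first claim holds at $i+1$, the rival's coordinate of $\psi_{i+1}$ is $-T_{n-i}$. At an index that is not active, we apply $\A$ to every coordinate, which is an idle move. At an active index, coordinate $\ell_i$ becomes $\int T_{n-i}-\A T_{n-i}=\D T_{n-i}$, the pile of $\bar\ell_i$ is discarded, and $\A$ is applied to the others. This proves the first claim and (a). For (b), $\ell_i$ is never the rival at a non-blank $i$, so its coordinate is a pile. For (c), $\psi_i(1)=\int\psi_{i+1}$.
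\end{proof}

\subsection{The Most Expensive Word}

For a word $\omega$, let $\Lambda$ be the upper triangular matrix on its non-blank indices with entries
\[
\Lambda_{ij}=\frac{\one[\omega_i=\omega_j]-\one[\omega_i=\omega_j^-]}{(j-i)!}\qquad(i\le j).
\]
Its diagonal entries are $1$.

\begin{lemma}\label{lem:words}
The matrix $\Lambda^{-1}$ is entrywise nonnegative, and its first row is $(v_i)$. For $t<t_k$,
\[
\sup_\omega\sum_iv_it^i=F_k(t).
\]
For $k\ge3$ and $t<t_k$, this also equals $\sum_{n\ge0}q_nt^n$.
\end{lemma}

\begin{proof}
By \eqref{eq:u} and Lemma~\ref{lem:forward}, $v\Lambda=(1,0,\dots,0)$. Fix a non-blank index $m$, and run the backward construction on $0,\dots,m$ with the pairs $(\omega_i,\omega_i^-)$. Every non-blank $i<m$ is active. By \eqref{eq:psi} and Lemma~\ref{lem:backward}(a), the vector $\varphi$, extended by zero, is column $m$ of $\Lambda^{-1}$. So $\Lambda^{-1}\ge0$, and $v_m=\varphi_0=\int T_m$ for $m\ge1$.

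Let $k\ge3$. Lemma~\ref{lem:extremal} gives $v_m\le q_m$. For the word with $\omega_i\equiv i\pmod k$, each move discards the oldest pile, so $v_m=q_m$ for all $m$. For this word, the equation $v\Lambda=(1,0,\dots)$ is the power series identity $G_k(t)\sum_mq_mt^m=1$. By Lemma~\ref{lem:shape}(a) the series has a finite radius of convergence. By Pringsheim's theorem this radius is a zero of $G_k$, and the identity excludes smaller positive zeros. So the radius is $t_k$, and the claim follows.

Let $k=2$. The labels of a word alternate, and its non-blank positive indices form an arbitrary finite set $J$. There is one pile. For $m\in J$ we get $v_m=\int\mathsf O_1\cdots\mathsf O_{m-1}1$, where $\mathsf O_i=\D$ if $i\in J$ and $\mathsf O_i=\A$ otherwise. This is the probability that $U_1,\dots,U_m$ has descent set $\{m-i:i\in J\cap[m-1]\}$. Reversing the sequence and replacing each $U$ by $1-U$ shows that $v_m=\beta_m(J)/m!$.
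\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constants}]
Let $E_n$ count the alternating permutations of $[n]$. Then $\sum_nE_nt^n/n!=\sec t+\tan t$ \cite{Sta12}, and no descent set is attained by more than $E_n$ permutations \cite{Niv68,dB70}. This gives the upper bound on $F_2$. Taking $J$ to be the odd integers gives $F_2\ge1+\tan t$, and taking all positive integers gives $F_2\ge e^t$.

Let $t\le\ln2$ and fix $J$. Put $H_1=1$ and $H_{n+1}=\mathsf O_nH_n$, so that $\int H_n=\beta_n(J)/n!$. Let $\Phi_n=t^n\int e^{ts}H_n\ge0$. If $n\in J$, then
\[
\Phi_{n+1}=t^n\int(e^{ts}-1)H_n=\Phi_n-t^n\int H_n.
\]
If $n\notin J$, then $\Phi_{n+1}=t^n\int(e^t-e^{ts})H_n\le\Phi_n$, because $e^t\le2$. Hence $\sum_{n\in J}t^n\int H_n\le\Phi_1=e^t-1$, and $F_2(t)=e^t$.

All coefficients $q_n$ and $\beta_n(J)/n!$ are at most $1$. This gives $F_k(t)\le1/(1-t)$ and $t_k\ge1$. For $k\ge3$ we have $G_k(1)>0$, so $t_k>1$. The limits hold because $G_k(t)\to1-t$ locally uniformly.
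\end{proof}

\section{Proof of Theorem~\ref{thm:sync}}\label{app:sync}

\begin{proof}
\emph{Existence.} Choose $\mu:\X^*\to(0,\infty)$ with $\mu(x)>(1-\alpha)b(x)$ and $\sum_x\mu(x)=\alpha/(e^tF_k(t))$. The hypothesis makes this possible.

Run the chain from $X_0\in\X^*$ and turn its path into a word. Set $\omega_0=\ell(X_0)$. For $i\ge1$, set $\omega_i=\ell(X_i)$ if $X_i$ is a signal and this label differs from the last non-blank letter. Otherwise leave $\omega_i$ blank. Whenever $X_i$ is a signal, the last non-blank letter up to $i$ is $\ell(X_i)$. Using the forward construction, define
\[
w(x)=e^t\sum_{x_0\in\X^*}\mu(x_0)\,\E_{x_0}\sum_{j\ge0}t^jv_j\one[X_j=x].
\]
This is nonnegative and supported on $\X^*$. By Lemma~\ref{lem:words}, its total mass is at most $\alpha$. Since $v_j$ depends only on $X_0,\dots,X_j$, the Markov property and \eqref{eq:u} give, for $y\in[k]$,
\[
(w_yK)(x)=\sum_{x_0\in\X^*}\mu(x_0)\,\E_{x_0}\sum_{i\ge0}t^iu_i^y(1)\one[X_i=x].
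\]
Let $x\in\X^*$ and $y\in[k]\setminus\{\ell(x)\}$. On the event $X_i=x$, Lemma~\ref{lem:forward} gives $u_i^{\ell(x)}(1)\ge u_i^y(1)$, and for $i=0$ the difference is $1$. Therefore
\[
(w_{\ell(x)}K)(x)-(w_yK)(x)\ge\mu(x).
\]
The same then holds for $y\notin[k]$, where $w_y=0$. Scaling $w$ up to total mass $\alpha$ preserves these inequalities. Now $\Pc(x,\ell(x))-\Pc(x,y)\ge\mu(x)-(1-\alpha)b(x)>0$, so $w$ syncs.

\emph{Optimality.} By Lemma~\ref{lem:words}, choose a word $\omega_0,\dots,\omega_n$ with $e^t\sum_iv_it^i>C$. Its \emph{path instance} has $\X=\{0,\dots,n+1\}$. A slip moves $i$ to $i+1$ for $i\le n$ and fixes $n+1$. Each non-blank $i$ is the signal of one collective, with target $\omega_i$. Let $\Pc_0$ put mass $B$ on $(0,\omega_0^-)$ and the rest on the input $n+1$.

Suppose $w$ syncs, and put $\tilde w_i=w(i)t^{-i}$. Comparing the labels $\omega_j$ and $\omega_j^-$ at each signal $j$ gives
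\[
\tilde w\Lambda\ge e^t(1-\alpha)B\,(1,0,\dots,0).
\]
Multiply on the right by $\Lambda^{-1}\ge0$ to get $w(i)\ge e^t(1-\alpha)Bv_it^i$. Summing over $i$ gives $\alpha>(1-\alpha)CB$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sink}}\label{app:sink}

\begin{proof}
Let $W=\{x\in\X^*:f(x)=\ell(x)\}$ and $L=\X^*\setminus W$, so that $\bar S=w(W)/\alpha$. For $x\in L$, let $\bar\ell(x)=f(x)$ if this label is in $[k]$. Otherwise let $\bar\ell(x)$ be any label in $[k]\setminus\{\ell(x)\}$, and note that $w_{f(x)}=0$. Since $f(x)$ maximizes $\Pc'(x,\cdot)$, in both cases
\begin{equation}\label{eq:lose}
(w_{\ell(x)}K)(x)-(w_{\bar\ell(x)}K)(x)\le(1-\alpha)b(x)+\sum_y|\Pc(x,y)-\Pc'(x,y)|.
\end{equation}
The right sides sum to at most $(1-\alpha)B+2\epsilon$.

\emph{Reduction to a weight function.} Put $c(x)=\e_{\ell(x)}-\e_{\bar\ell(x)}$ on $L$ and $c(x)=0$ elsewhere. For a function $\phi$ supported on $L$, and for $x\in\X^*$, define
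\[
M\phi(x)=\sum_{j\ge0}\frac{t^j}{j!}\,\E_x\big[c^{\ell(x)}(X_j)\,\phi(X_j)\big].
\]
Suppose that for some $F$ we can find $\phi$ with
\begin{equation}\label{eq:cert}
0\le\phi\le F,\qquad M\phi\ge1\text{ on }L,\qquad M\phi\ge1-F\text{ on }W.
\end{equation}
Multiply \eqref{eq:lose} by $e^t\phi(x)$ and sum over $L$. The left side becomes $\sum_xw(x)M\phi(x)$, which is at least $\alpha-Fw(W)$. Hence
\[
\alpha-Fw(W)\le e^tF\big((1-\alpha)B+2\epsilon\big).
\]
This is the claimed bound, with $F$ in place of $F_k(t)$.

\emph{Three or more labels.} For each $n$, run the backward construction on $X_0,\dots,X_n$. Index $i$ carries the pair $(\ell(X_i),\bar\ell(X_i))$ if $X_i\in L$, and is blank otherwise. Write $\varphi^{(n)}$ and $\psi^{(n)}$ for the result, and set both to zero if $X_n\notin L$. Define
\[
\phi(x)=\sum_{n\ge0}t^n\,\E_x\varphi_0^{(n)}.
\]
It is supported on $L$. Lemmas~\ref{lem:extremal} and~\ref{lem:backward} give $0\le\varphi_0^{(n)}\le q_n$, so $0\le\phi\le F_k(t)$. The number $\varphi_j^{(n)}$ is the same function of $X_j,\dots,X_n$ as $\varphi_0^{(n-j)}$ is of $X_0,\dots,X_{n-j}$. By the Markov property, \eqref{eq:psi} and absolute convergence,
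\[
M\phi(x)=\sum_{n\ge0}t^n\,\E_x\big[(\psi_0^{(n)})^{\ell(x)}(1)\big].
\]
If $x\in L$, the term $n=0$ equals $1$ and the others are nonnegative by Lemma~\ref{lem:backward}(b). If $x\in W$, the term $n=0$ vanishes, and term $n\ge1$ is at least $-q_nt^n$ by Lemmas~\ref{lem:backward}(c) and~\ref{lem:extremal}. So \eqref{eq:cert} holds with $F=F_k(t)$.

\emph{Two labels.} Fix $t'\in(t,\pi/2)$. Stop the chain at an independent time $\tau$ with $\Pr[\tau\ge j]=(t/t')^j$. Let $\sigma_i=-1$ if $X_i$ is a signal with label $2$, and $\sigma_i=1$ otherwise. For $i=\tau,\dots,0$, define
\[
\zeta_i=1-\sum_{i<j\le\tau}\sigma_i\sigma_j\frac{(t')^{j-i}}{(j-i)!}\,\chi_j,\qquad
\chi_i=\one[X_i\in L]\max(\zeta_i,0).
\]
On the set $J=\{0\}\cup\{j:\chi_j>0\}$, the vector $\zeta$ solves
\[
\sum_{j\in J,\ j\ge i}\sigma_i\sigma_j\frac{(t')^{j-i}}{(j-i)!}\,\zeta_j=1\qquad(i\in J).
\]
The matrix of this system is $Z^{-1}\Lambda Z$. Here $\Lambda$ belongs to the word with alternating labels on $J$, and $Z$ is diagonal with entries $\pm(t')^j$. By Lemma~\ref{lem:words}, $\zeta_0\le\sum_{j\in J}v_j(t')^j\le F_2(t')$.

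Set $\phi(x)=\E_x\chi_0$, so that $0\le\phi\le F_2(t')$ and $\phi$ is supported on $L$. The Markov property and the memorylessness of $\tau$ give
\[
M\phi(x)=\E_x\sum_{j\le\tau}\sigma_0\sigma_j\frac{(t')^j}{j!}\chi_j=\E_x[\chi_0+1-\zeta_0].
\]
This is at least $1$ on $L$ and at least $1-F_2(t')$ on $W$. So \eqref{eq:cert} holds with $F=F_2(t')$. The function $F_2$ is finite and convex on $(0,\pi/2)$, hence continuous, and we let $t'\downarrow t$.

\emph{Optimality.} Take the path instance of a word, now with $\Pc_0$ concentrated on the input $n+1$. Let $w(i)$ be proportional to $v_it^i$. By \eqref{eq:u}, $\Pc(i,\cdot)$ is proportional to $u_i(1)$. By Lemma~\ref{lem:forward}, some Bayes classifier outputs $\omega_i^-$ at every signal $i\ge1$. Its weighted success is $1/\sum_iv_it^i$, and Lemma~\ref{lem:words} completes the proof. An arbitrarily small background mass on the pairs $(i,\omega_i^-)$ would force these outputs.
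\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\begin{proof}
It suffices to treat $t=t_k$. For larger $t$, replacing $N$ by $(t_k/t)N+(1-t_k/t)I$ gives the same matrix $K$.

For $k\ge3$, take a cycle of length $k$, with one signal of each label. For $k=2$, take a cycle of length $4$, with signals of different labels at $0$ and $2$. A slip moves one step forward. For a signal $x$, let $x^-$ be the preceding signal on the cycle. Let $\Pc_0$ put mass $B/k$ on each pair $(x,\ell(x^-))$, and the rest on one additional input that $N$ fixes.

By symmetry, $K(x,x)-K(x^-,x)$ does not depend on the signal $x$. It equals $e^{-t}G_k(t)$ for $k\ge3$ and $e^{-t}\cos t$ for $k=2$, so it vanishes at $t=t_k$. Writing $\kappa=K(x,x)$, we get
\[
\Pc(x,\ell(x))-\Pc(x,\ell(x^-))=\kappa\big(w(x)-w(x^-)\big)-(1-\alpha)B/k .
\]
These margins sum to $-(1-\alpha)B<0$, so no allocation syncs. With equal sizes, all of them are negative.
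\end{proof}

\section{Extensions to Typos and Cross-Planting}\label{app:extensions}

\begin{proof}[Proof of Proposition~\ref{prop:typos}]
Fix a word $\omega_0,\dots,\omega_n$, take $d>n$, and put $\eta=1-e^{-t/d}$. For non-blank $i$, let the strings with $i$ ones form a signal set with target $\omega_i$. In the path instances above, let the all-zero string play the role of $0$ and the all-one string that of $n+1$. Noise takes a string with $i$ ones to some string with $j\ge i$ ones with probability
\[
\binom{d-i}{j-i}\eta^{j-i}(1-\eta)^{d-j}=(1-\eta)^{d-j}\frac{\theta_j}{\theta_i\,(j-i)!},\qquad\theta_i=\frac{\eta^i\,d!}{(d-i)!}.
\]
For Theorem~\ref{thm:sync}, sum the syncing inequalities over each signal set, and let $\tilde w_i$ be the mass of set $i$ divided by $\theta_i$. Since $(1-\eta)^d=e^{-t}$, we obtain the same inequality for $\tilde w\Lambda$ as in Appendix~\ref{app:sync}. Hence $\alpha\ge e^t(1-\alpha)B\sum_iv_i\theta_i$.

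For Theorem~\ref{thm:sink}, spread mass proportional to $v_i\theta_i$ uniformly over set $i$. By symmetry, the ties in Appendix~\ref{app:sink} hold at every string, so some Bayes classifier has $\bar S=1/\sum_iv_i\theta_i$. In both cases, $\theta_i\to t^i$ as $d\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cross}]
Let $C=e^t(\cosh t+(k-1)\sinh t)$. Choose $\mu$ on $\X^*$ with $\mu>(1-\alpha)b$ and total mass $\alpha/C$, and put $\mu_y=\mu\one[\ell=y]$. The row vectors
\[
a_y=e^t\mu_y\cosh(tN),\qquad o_y=e^t\mu_y\sinh(tN)
\]
are nonnegative, and $(a_y-o_y)K=\mu_y$. Assign label $y\in[k]$ with intended inputs distributed as $a_y+\sum_{y'\ne y}o_{y'}$. The total mass is $\alpha$. After noise, label $y$ has mass $\mu_y+(\sum_{y'}o_{y'})K$. The second term is nonnegative and is the same for all $y\in[k]$. So at each signal $x$, the planted mass of $\ell(x)$ exceeds that of every other label by at least $\mu(x)>(1-\alpha)b(x)$.
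\end{proof}

\end{document}
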